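# A fixed linear dependence constraint qualification and the convergence of augmented Lagrangian multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the relaxed constant rank condition (RCR) and the relaxed constant positive linear dependence condition (RCPLD), the multipliers computed by the safeguarded augmented Lagrangian method are known to be bounded. We ask whether they converge. Suppose that the primal iterates converge to a feasible point and that the constraint gradients are Dini continuous, for instance Hölder continuous. We prove that under RCR the whole sequence of multipliers converges. No convexity, uniqueness of multipliers, second order condition or summability of tolerances is needed. If all gradients are Lipschitz and the safeguards are eventually inactive, the multipliers converge as fast as the primal iterates and the tolerances. These results hold under a weaker condition, which we call fixed linear dependence (FLD). FLD is also necessary if convergence is required for all objective functions, safeguarding boxes and runs. Counter-examples show that RCPLD is not sufficient, even when the subproblems are solved to global optimality, and that the Dini condition is sharp.

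**Key words:** Nonlinear Programming, Constraint Qualifications, Augmented Lagrangian, Lagrange Multipliers.

**AMS Subject Classification:** 90C30, 90C46, 65K05.

## 1 Introduction

We study the problem

$$\text{Minimize } f(x),\quad\text{subject to}\quad x\in\Omega, \tag{1}$$

with $\Omega=\{x\in\mathbb R^n \mid c_i(x)=0,\ i\in E;\ c_i(x)\le 0,\ i\in I\}$. Here $E$ and $I$ partition $\{1,\dots,q\}$, and $f$ and $c=(c_1,\dots,c_q)$ are continuously differentiable. Let $\nabla c(x)$ be the matrix with columns $\nabla c_i(x)$, and let $Y=\{y\in\mathbb R^q\mid y_i\ge0,\ i\in I\}$. For $x\in\Omega$ we write $A(x)=\{i\in I\mid c_i(x)=0\}$ and

$$\Lambda(x)=\{y\in Y\mid \operatorname{supp}y\subset E\cup A(x),\ \nabla f(x)+\nabla c(x)y=0\},$$

$$D(x)=\{\nu\in\mathbb R^q\mid \operatorname{supp}\nu\subset E\cup A(x),\ \nabla c(x)\nu=0\}.$$

These are the set of Lagrange multipliers and the space of linear dependences among the active gradients.

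Constraint qualifications of constant rank type allow $D(x)\neq\{0\}$, so that $\Lambda(x)$ may be an unbounded polyhedron. The following one is due to Minchenko and Stakhovski [14].

**Definition 1 (RCR)** *A point $x\in\Omega$ satisfies the* relaxed constant rank condition *if, for each $J\subset A(x)$, the rank of $\{\nabla c_i(z)\}_{i\in E\cup J}$ is constant for $z$ near $x$.*

Andreani, Haeser, Schuverdt and Silva [6] introduced RCPLD, a common weakening of RCR and of the Mangasarian-Fromovitz condition (MFCQ). They proved that a feasible limit point of the safeguarded augmented Lagrangian method of [3] is a KKT point whenever it satisfies RCPLD. Their proof discards the multipliers computed by the method and builds new ones with Carathéodory's Lemma.

The computed multipliers were studied later. They are bounded under relaxed quasinormality, which covers RCR and RCPLD [5]. For constraints with locally Lipschitz gradients, the error bound is the weakest constraint qualification that guarantees their boundedness [4]; see also [12].

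It is then natural to ask whether these multipliers *converge*. When $\Lambda(x)$ is a single point, this follows from boundedness. Otherwise, the results we know are of two kinds. Rockafellar's theorem [15] requires convexity and summable errors. The local theorems of [10, 11] require a start near a multiplier that satisfies a second order or noncriticality condition, and tolerances tied to the current residual. The global theory of [3, 6] has none of these hypotheses, and its tolerances may tend to zero arbitrarily slowly. One might therefore expect the multipliers to drift forever along $\Lambda(x)$.

We show that the answer separates the two conditions studied in [6]. If the primal iterates converge to a feasible point and $\nabla c$ is Dini continuous, the multipliers converge under RCR, while they may cycle under RCPLD. Section 2 introduces the constraint qualification responsible for this. Section 3 proves convergence (Theorem 2) and a rate (Theorem 3). Section 4 proves the converse (Theorem 4) and gives the counter-examples.

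The convergence proof has two ingredients. First, the test that governs the penalty parameter makes the drift caused by the nonlinearity of the constraints summable, whatever the tolerances are. Second, the remaining errors, which need not be summable, are controlled by a theorem of Meshulam [13] on products of projections. An analogous insensitivity to the total variation of the errors is known for the Skorokhod problem on polyhedra [9].

Our notation is as follows:

- $\|\cdot\|$ is the Euclidean norm, and $P_S$ is the projection onto a closed convex set $S$.
- $\operatorname{supp}y=\{i\mid y_i\ne0\}$ and $c_K=(c_i)_{i\in K}$.
- A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It satisfies $\omega(at)\le a\omega(t)$ for $a\ge1$. On each ball, $\|\nabla c(z)-\nabla c(z')\|\le\omega(\|z-z'\|)$ for some modulus.
- $\nabla c$ is *Dini continuous* near $x$ if, on some ball around $x$, one can choose $\omega$ with $\int_0^1\omega(t)\,dt/t<\infty$. For any $s>0$ and $\theta\in(0,1)$, this inequality is equivalent to $\sum_l\omega(\theta^ls)<\infty$.
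- $C$ denotes constants that may change from line to line.

## 2 Fixed linear dependence constraint qualification

For $J\subset I$, consider the face $\Omega_J=\{z\in\Omega\mid c_J(z)=0\}$. Its residual vector $u_J(z)$ has entries $c_i(z)$ for $i\in E\cup J$ and $\max\{0,c_i(z)\}$ otherwise. Put $R_J(z)=\|u_J(z)\|$.

**Definition 2 (FLD)** *A point $x\in\Omega$ satisfies the* fixed linear dependence condition *if there are $\alpha\ge1$ and a neighborhood $N(x)$ of $x$ such that*

- **(F1)** *$\operatorname{dist}(z,\Omega_J)\le\alpha R_J(z)$ for all $J\subset A(x)$ and $z\in N(x)$;*
- **(F2)** *if $z\in\Omega\cap N(x)$, $\nu\in D(x)$ and $\operatorname{supp}\nu\subset E\cup A(z)$, then $\nabla c(z)\nu=0$.*

Condition (F2) asks a dependence to persist with the same coefficients, but only at feasible points where its constraints remain active. Condition (F1) with $J=\emptyset$ is the error bound property, so FLD is a constraint qualification.

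To compare FLD with RCR we need a standard consequence of the failure of an error bound (compare [4]).

**Lemma 1** *If (F1) fails at $x\in\Omega$, there are $J\subset A(x)$ and $z^k\to x$ such that $R_J(z^k)>0$ and*

$$\nabla c(z^k)\,u_J(z^k)/R_J(z^k)\to0. \tag{2}$$

**Proof:** For some $J$ there are $w^k\to x$ with $d_k=\operatorname{dist}(w^k,\Omega_J)>kR_J(w^k)$. Since $x\in\Omega_J$, we have $d_k\to0$. Let $z^k$ minimize $R_J(z)+\frac2k\|z-w^k\|$. Then $\|z^k-w^k\|<d_k/2$, so $z^k\to x$ and $z^k\notin\Omega_J$. Hence $R_J$ is differentiable at $z^k$. Its gradient there is the vector in (2), and it has norm at most $2/k$. □

**Theorem 1** *RCR implies FLD.*

**Proof:** Let $\nu\in D(x)$ and $K=E\cup\operatorname{supp}\nu$. Choose $S\subset K$ indexing a basis of $\operatorname{span}\{\nabla c_i(x)\}_{i\in K}$. By the constant rank theorem, $\nu^Tc=\varphi\circ c_S$ on a neighborhood of $x$ that depends only on $K$, where $\varphi$ is $C^1$ and $\varphi(0)=0$. Differentiating at $x$ gives $\nabla c_S(x)\nabla\varphi(0)=0$, so $\nabla\varphi(0)=0$. Thus $\nabla c(z)\nu=0$ at all nearby points with $c_K(z)=0$, which proves (F2). We also obtain

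$$\nu^Tc(z)=o(\|c_K(z)\|)\quad\text{as } z\to x. \tag{3}$$

Suppose that (F1) fails, and take $J$ and $z^k$ from Lemma 1. Along a subsequence, $u_J(z^k)/R_J(z^k)$ tends to a unit vector $\nu\in D(x)$. If $i\in\operatorname{supp}\nu\setminus(E\cup J)$, then $c_i(z^k)>0$ for large $k$. Therefore $c(z^k)$ and $u_J(z^k)$ agree on $K=E\cup\operatorname{supp}\nu$. It follows that $\|c_K(z^k)\|\le R_J(z^k)$ and $\nu^Tc(z^k)/R_J(z^k)\to1$, contradicting (3). □

FLD will be used through the following estimate.

**Lemma 2** *Let FLD hold at $x$, and let $\omega$ be a modulus for $\nabla c$ near $x$. Given $\nu\in D(x)$, put $J=I\cap\operatorname{supp}\nu$. Then, for $z$ near $x$,*

$$|\nu^Tc(z)|\le \alpha^2\|\nu\|\,R_J(z)\,\omega(R_J(z)).$$

**Proof:** Let $z'$ be a point of $\Omega_J$ nearest to $z$. It tends to $x$ as $z\to x$. The function $\nu^Tc$ vanishes at $z'$, and by (F2) so does its gradient. Hence $|\nu^Tc(z)|\le\|\nu\|\,\|z-z'\|\,\omega(\|z-z'\|)$. Now apply (F1). □

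Three examples, all at the origin of $\mathbb R^2$, place FLD among the other conditions. The first two systems come from [6].

**Counter-example 1:** The inequalities $-x_1\le0$ and $x_1-x_1^2x_2^2\le0$ violate RCPLD, and hence RCR. Near the origin every face is the line $x_1=0$, every $R_J$ is at least $|x_1|/2$, and $\nabla c$ is constant on that line. So FLD holds.

**Counter-example 2:** The inequalities $-x_2\le0$ and $x_1^2-x_2\le0$ satisfy MFCQ, and hence RCPLD. Condition (F1) fails, since $\Omega_{\{1,2\}}=\{0\}$ and $R_{\{1,2\}}(t,0)=t^2$.

**Counter-example 3:** The equalities $x_1=0$ and $x_1x_2=0$ satisfy (F1), but (F2) fails for $\nu=(0,1)$.

Like RCR, FLD is a strong second order constraint qualification for $C^2$ data. Let $x$ be a local minimizer, $y\in\Lambda(x)$ and $J=I\cap\operatorname{supp}y$. By (F1), every critical direction is tangent to $\Omega_J$, and on $\Omega_J$ the objective equals the Lagrangian. So the Hessian of the Lagrangian is nonnegative on the critical cone. This argument is known; see [2].

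## 3 Convergence of the multipliers under FLD

We use the method of [3, 6] with the first order multiplier update and with all constraints penalized. Lower-level constraints are discussed after Corollary 2. Let

$$\mathcal L_\rho(x,\bar y)=f(x)+\frac1{2\rho}\|P_Y(\bar y+\rho c(x))\|^2 .$$

**Algorithm** Choose a nonempty compact box $B\subset Y$, a vector $\bar y^1\in B$, numbers $\rho_1>0$, $\tau\in(0,1)$, $\eta>1$, and tolerances $0\le\varepsilon_k\to0$. For $k=1,2,\dots$:

1. Find $x^k$ with $\|\nabla_x\mathcal L_{\rho_k}(x^k,\bar y^k)\|\le\varepsilon_k$.
2. Set $y^k=P_Y(\bar y^k+\rho_kc(x^k))$ and $\bar y^{k+1}=P_B(y^k)$.
3. Set $V^k=(y^k-\bar y^k)/\rho_k$ and $r_k=\max\{\|V_E^k\|,\|V^k_I\|\}$. If $k=1$ or $r_k\le\tau r_{k-1}$, choose $\rho_{k+1}\ge\rho_k$. Otherwise choose $\rho_{k+1}\ge\eta\rho_k$.

A *run* is any collection of sequences, tolerances included, that obeys these rules. Step 1 says that

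$$\|\nabla f(x^k)+\nabla c(x^k)y^k\|\le\varepsilon_k. \tag{4}$$

Put $K_k=E\cup\operatorname{supp}y^k$. From Steps 2 and 3,

$$c(x^k)\le V^k,\qquad c_i(x^k)=V_i^k\ \text{ for } i\in K_k,\qquad r_k\le\|V^k\|\le2r_k. \tag{5}$$

We begin with the effect of a single iteration.

**Lemma 3** *Consider a subsequence along which $K_k$ is a fixed set $K$ and $x^k$ tends to a point $x\in\Omega$ satisfying FLD. Then $K\subset E\cup A(x)$, and the following hold along the subsequence.*

*(a) If $\nu\in D(x)$ and $\nu_i\ge0$ for all $i\notin K$, there are $\theta_k\to0$ such that $\nu^TV^k\ge-\theta_k\|V^k\|$ for large $k$.*

*(b) The vectors $y^k$ are bounded, $\Lambda(x)\ne\emptyset$, and $y^k-P_{\Lambda(x)}(\bar y^k)\to0$.*

**Proof:** Let $c_i(x)<0$. If $\rho_k\to\infty$, then $y_i^k=0$ for large $k$. If $\{\rho_k\}$ is bounded, Step 3 gives $r_k\to0$, and (5) again shows that $i\notin K$.

(a) By (5), $S_k=\nu^T(V^k-c(x^k))$ is a sum of nonnegative terms. So $|c_i(x^k)|\le|V_i^k|+S_k/\nu_i$ for $i\in\operatorname{supp}\nu\setminus K$. With $J=I\cap\operatorname{supp}\nu$, this and (5) give $R_J(x^k)\le C(\|V^k\|+S_k)$. By Lemma 2, there are $\theta_k\to0$ with $|\nu^Tc(x^k)|\le\theta_k(\|V^k\|+S_k)$. Once $\theta_k\le1$,

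$$\nu^TV^k=S_k+\nu^Tc(x^k)\ge-\theta_k\|V^k\|.$$

(b) If the $y^k$ are unbounded, pass to a subsequence with $\|y^k\|\to\infty$ and $y^k/\|y^k\|\to-\nu$. Then $\operatorname{supp}\nu\subset K$, and $\nu\in D(x)$ by (4). Since $B$ is bounded, $V^k/\|V^k\|\to-\nu$, which contradicts (a).

Now let $(\bar y,y)$ be a limit point of $(\bar y^k,y^k)$. Then $y\in\Lambda(x)$ and $\operatorname{supp}y\subset K$. Given $y'\in\Lambda(x)$, apply (a) to $\nu=y'-y$, multiply by $\rho_k$ and take limits. This yields $(y'-y)^T(y-\bar y)\ge0$, so $y=P_{\Lambda(x)}(\bar y)$. □

Lemma 3 leaves room for a slow drift over many iterations. The next lemma, which uses only Step 3, will bound the drift due to nonlinearity.

**Lemma 4** *Suppose that $\beta=\sup_k\rho_kr_k<\infty$. Given a modulus $\omega$ and an index $k_0$, let $s=\sup_{k\ge k_0}r_k$. Then*

$$\sum_{k\ge k_0}\rho_kr_k\,\omega(r_k)\le\frac{2\eta\beta}{\tau(\eta-1)}\sum_{l\ge0}\omega(\tau^ls).$$

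**Proof:** Fix $t>0$, and let $k_1<k_2<\cdots$ be the indices with $\tau t<r_k\le t$. The test in Step 3 fails at some $k\in(k_i,k_{i+1}]$, since otherwise $r_{k_{i+1}}\le\tau t$. Hence $\rho_{k_{i+2}}\ge\eta\rho_{k_i}$. Also $\rho_{k_i}\le\beta/(\tau t)$. Summing two geometric series,

$$\sum_i\rho_{k_i}r_{k_i}\omega(r_{k_i})\le t\,\omega(t)\,\frac{2\eta}{\eta-1}\,\frac{\beta}{\tau t}.$$

Add these inequalities for $t=s,\tau s,\tau^2s,\dots$ □

Meshulam [13], extending [1], proved that successive projections onto finitely many affine subspaces stay bounded; see also [8]. We need a quantitative version with errors. The argument is essentially his, and we give it in the form required here.

**Lemma 5** *For each finite family $\mathcal M$ of linear subspaces of $\mathbb R^q$ there is a constant $C_{\mathcal M}$ such that, for all $N$, all $w^0,\dots,w^N\in\mathbb R^q$ and all $M_1,\dots,M_N\in\mathcal M$,*

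$$\|w^N\|\le\|w^0\|+C_{\mathcal M}\max_{1\le j\le N}\operatorname{dist}(w^j,M_j)+\sum_{j=1}^N\|P_{M_j}(w^j-w^{j-1})\|.$$

**Proof:** We have $w^j=P_{M_j}w^{j-1}+a^j+P_{M_j}(w^j-w^{j-1})$, where $a^j\in M_j^\perp$ has norm $\operatorname{dist}(w^j,M_j)$. Projections are linear and nonexpansive, so it suffices to prove the first of the following two claims. Let $W=\bigcap\mathcal M$.

(i) If $z^0=0$ and $z^j=P_{M_j}z^{j-1}+a^j$, with $a^j\in M_j^\perp$ and $\|a^j\|\le1$, then $\|z^N\|\le C_{\mathcal M}$.

(ii) There is $\theta<1$ such that every product of the projections $P_M$, $M\in\mathcal M$, in which all of them occur has norm at most $\theta$ on $W^\perp$.

Each $P_M$ fixes $W$ pointwise and maps $W^\perp$ into itself. We prove both claims by induction on the size of $\mathcal M$. For a single subspace they hold with $C_{\mathcal M}=1$ and $\theta=0$. In general, let $C'$ and $\theta'$ be valid for all nonempty proper subfamilies.

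A product as in (ii) can be written as $Q''P_MQ'$, where $Q'$ involves exactly the members of $\mathcal M\setminus\{M\}$. Let $W'$ be their intersection. Then $Q'$ lies in the compact set of linear maps that fix $W'$ pointwise and send $W'^\perp$ into itself with norm at most $\theta'$. For any map $Q'$ in this set and any unit vector $\xi$, the equality $\|P_MQ'\xi\|=1$ forces $\xi\in W'$ and then $\xi\in M$. It is thus impossible for $\xi\in W^\perp$, and compactness gives (ii).

For (i), cut $1,\dots,N$ into consecutive shortest blocks in which all members of $\mathcal M$ occur, followed by an incomplete block. A complete block acts as $z\mapsto Qz+b$, with $Q$ as in (ii). Here $\|b\|\le C'+1$, because all steps of the block but the last use a proper subfamily. The incomplete block increases the norm by at most $C'$. All $z^j$ lie in $W^\perp$, so $\|z^N\|\le(C'+1)/(1-\theta)+C'$. □

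We can now prove the main result.

**Theorem 2** *Consider a run in which $\{x^k\}$ is bounded, and let $X$ be its set of limit points. Assume that every $x\in X$ is feasible and satisfies FLD, that $\nabla c$ is Dini continuous near every $x\in X$, and that $\Lambda(x)$ is the same set $\Lambda$ for all $x\in X$. Then $\{y^k\}$ converges. Its limit belongs to $\Lambda$ and minimizes the distance to $B$ over $\Lambda$.*

**Proof:** Every subsequence has a further subsequence to which Lemma 3 applies. Hence $\Lambda\neq\emptyset$, the sequences $\{y^k\}$ and $\{\rho_kr_k\}$ are bounded, and

$$y^k-P_\Lambda(\bar y^k)\to0. \tag{6}$$

*Step 1: the drift along the current face is summable.* After discarding finitely many iterations, each set $K_k$ occurs infinitely often. Put

$$\Lambda_k=\{y\in\Lambda\mid\operatorname{supp}y\subset K_k\},\qquad D_k=\Big\{\nu\in\bigcap_{x\in X}D(x)\ \Big|\ \operatorname{supp}\nu\subset K_k\Big\}.$$

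Taking limit points of $y^k$ with $K_k$ fixed shows that $\Lambda_k\ne\emptyset$ and $\operatorname{dist}(y^k,\Lambda_k)\to0$. Differences of points of $\Lambda_k$ lie in $D_k$. So $\Lambda_k+D_k$ is an affine subspace with direction $D_k$.

Let $\nu\in D_k$ and $J=I\cap\operatorname{supp}\nu$. By (5), $\nu^T(y^k-\bar y^k)=\rho_k\nu^Tc(x^k)$ and $R_J(x^k)\le2r_k$. Apply Lemma 2 to a basis of each of the finitely many spaces $D_k$, and cover $X$ by finitely many of the resulting neighborhoods. We obtain a Dini modulus $\omega$ such that, for large $k$,

$$\|P_{D_k}(y^k-\bar y^k)\|\le C\rho_kr_k\,\omega(r_k). \tag{7}$$

By Lemma 4, the right-hand side is summable.

*Step 2: a candidate for the limit.* The set $Z$ of limit points of $\{\bar y^k\}$ is compact, and by (6) it is mapped into itself by $P_B\circ P_\Lambda$. Let $\bar p$ minimize the distance to $\Lambda$ over $Z$, and put $p=P_\Lambda(\bar p)$. Then

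$$\|\bar p-p\|\le\operatorname{dist}(P_B(p),\Lambda)\le\|P_B(p)-p\|.$$

Since $\bar p\in B$, this gives $\bar p=P_B(p)$. The identity $p=P_\Lambda(P_B(p))$ is the optimality condition for minimizing the convex function $\operatorname{dist}(\cdot,B)^2$ over $\Lambda$. It remains to prove that $y^k\to p$.

*Step 3: the sequence is trapped near the candidate.* Put $v=p-\bar p$, and define

$$w^{2k-1}=\bar y^k-\bar p,\qquad w^{2k}=y^k-p.$$

Zero is a limit point of $\{w^j\}$. By (6) and the nonexpansiveness of $P_\Lambda$ and $P_B$,

$$\|w^j\|\le\|w^{j-1}\|+o(1). \tag{8}$$

Let $G_{2k}=\Lambda_k+D_k-p$. Let $G_{2k+1}$ be the affine hull of the smallest face of $B$ containing $\bar y^{k+1}$, translated by $-\bar p$. These affine subspaces form a finite family, and $\operatorname{dist}(w^j,G_j)\to0$. Denote the direction of $G_j$ by $M_j$ and the family of these directions by $\mathcal M$. Put

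$$e_j=\|P_{M_j}(w^j-w^{j-1}+(-1)^jv)\|.$$

Then $e_{2k}$ is the left-hand side of (7), and $e_{2k+1}=\|P_{M_{2k+1}}(\bar y^{k+1}-y^k)\|=0$. Hence $\sum_je_j<\infty$.

Choose $\gamma>0$ smaller than every nonzero number of the form $\operatorname{dist}(0,G_j)$ or $\|P_{M_j}v\|$. If $\|w^{j-1}\|\le\gamma/3$, then (8) gives

$$\operatorname{dist}(0,G_j)\le\gamma/3+o(1),\qquad\|P_{M_j}v\|\le2\gamma/3+o(1).$$

For large $j$ both numbers must then vanish. In other words, for all large $j$,

$$\|w^{j-1}\|\le\gamma/3\ \Longrightarrow\ G_j=M_j\ \text{ and }\ e_j=\|P_{M_j}(w^j-w^{j-1})\|. \tag{9}$$

Define

$$\Theta_l=\|w^l\|+C_{\mathcal M}\sup_{j>l}\operatorname{dist}(w^j,G_j)+\sum_{j>l}e_j .$$

If $l$ is large and $\Theta_l\le\gamma/3$, then (9), Lemma 5 and induction on $N$ give $\|w^N\|\le\Theta_l$ for all $N\ge l$. Since $\liminf_l\Theta_l=0$, we conclude that $w^j\to0$. □

**Corollary 1** *Let $x^k\to x^*\in\Omega$, and let $\nabla c$ be Dini continuous near $x^*$. If $x^*$ satisfies RCR, or only FLD, then $\{y^k\}$ converges to a Lagrange multiplier at $x^*$.*

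**Corollary 2** *Let $f$ and $c_i$, $i\in I$, be convex, let $c_E$ be affine, and let $\Omega\neq\emptyset$. Assume that FLD holds at every feasible point and that $\nabla c$ is Dini continuous near every feasible point. If $\{x^k\}$ is bounded, then $\{y^k\}$ converges to a dual solution.*

**Proof:** By [6, Theorem 5], each limit point $x$ is stationary for the convex function $R_\emptyset^2$, and so it is feasible. By Lemma 3, $\Lambda(x)\neq\emptyset$. Thus $x$ solves (1) and $\Lambda(x)$ is the set of dual solutions. Theorem 2 applies. □

**Remark:** Affine constraints, such as bounds, may be kept in the subproblems as lower-level constraints, provided that feasibility and complementarity hold exactly for them. Theorem 2 then gives convergence of the multipliers of the penalized constraints.

To see this, let $\pi$ extract the penalized coordinates. Complete $\pi y^k$ with lower-level multipliers supported on linearly independent gradients, so that $\|y^k\|\le C(1+\|\pi y^k\|)$. Set $V_i^k=0$ for the lower-level indices. Then (4) and (5) still hold, and $\rho_k\nu^TV^k=(\pi\nu)^T(\pi y^k-\bar y^k)$. Lemma 3(a) is unchanged. The other arguments apply to $\pi y^k$, $\pi\Lambda$, $\pi\Lambda_k$ and $\pi D_k$, normalizing by $\|\pi y^k\|$ in Lemma 3(b).

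When the active gradients are linearly independent and Lipschitz, and $\nabla f$ is Lipschitz, (4) bounds the dual error by a multiple of $\varepsilon_k+\|x^k-x^*\|$. Almost the same estimate holds under FLD, although (4) gives no information in the directions of $D(x^*)$.

**Theorem 3** *Let $x^k\to x^*\in\Omega$, where FLD holds. Assume that $\nabla f$ and $\nabla c$ are Lipschitz near $x^*$, and that $y^k\in B$ for all large $k$. Then $y^*=\lim y^k$ satisfies, for some $C$ and all large $k$,*

$$\|y^k-y^*\|\le Cs_k,\qquad\text{where } s_k=\sup_{j\ge k}\big(\varepsilon_j+\|x^j-x^*\|\big).$$

**Proof:** Throughout, $k$ is large and constants do not depend on $k$. Put $H=\nabla c(x^*)$. By (4), $\|H(y^j-y^*)\|\le Cs_k$ for $j\ge k$. For $j>k$ we have $\bar y^j=y^{j-1}$, so $\rho_jV^j=y^j-y^{j-1}$.

We claim that $\|V^j\|\le C\|HV^j\|$ for large $j$. Otherwise there is a subsequence, with $K_j=K$ fixed, along which $V^j/\|V^j\|\to-\nu$ and $H\nu=0$. The vector $V^j$ is supported in $K_j\cup K_{j-1}\subset E\cup A(x^*)$ and is nonpositive outside $K$. So $\nu$ satisfies the hypotheses of Lemma 3(a), while $\nu^TV^j/\|V^j\|\to-1$. This contradiction proves the claim.

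The claim gives the first of the two estimates

$$\sup_{j>k}\|y^j-y^{j-1}\|\le C_1s_k,\qquad\sum_{j>k}\|P_{D_j}(y^j-y^{j-1})\|\le C_1s_k. \tag{10}$$

The second follows from (7) and Lemma 4 with $\omega(t)=t$, because $r_j\le\|y^j-y^{j-1}\|/\rho_1$. By (10), we may assume that $s_k>0$.

Suppose that $t\ge s_k$, that $\|p-y^k\|\le\sqrt q\,t$, and that $\operatorname{supp}p\subset K_j$ for $k<j\le N$. For these $j$ the vector $y^j-p$ is supported in $K_j$, and $D_j$ is the kernel of $H$ on such vectors. Hence $\operatorname{dist}(y^j-p,D_j)\le C\|H(y^j-p)\|\le Ct$. Lemma 5 and (10) give

$$\|y^N-p\|\le C_2t, \tag{11}$$

where $C_2\ge\sqrt q$ does not depend on $k$, $N$, $t$ or $p$.

We now choose $p$ so that the support condition holds for all $j>k$. Let $\Gamma=C_1+C_2+1$. One of the $q+1$ intervals $(\Gamma^ls_k,\Gamma^{l+1}s_k]$, $0\le l\le q$, contains none of the numbers $|y_i^k|$. Call it $(t,\Gamma t]$. Obtain $p$ from $y^k$ by replacing with zero all entries of absolute value at most $t$.

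If the support condition holds up to $N\ge k$, then (10) and (11) give $\|y^{N+1}-p\|<\Gamma t<|p_i|$ for every $i\in\operatorname{supp}p$. So $\operatorname{supp}p\subset K_{N+1}$. By induction, (11) holds for all $N\ge k$, and therefore $\|y^*-y^k\|\le2C_2\Gamma^qs_k$. □

## 4 Necessity of FLD

The converse of Corollary 1 needs only continuous differentiability.

**Theorem 4** *Suppose that FLD fails at $x\in\Omega$. For any $\tau$ and $\eta$ there are a linear function $f$, a box $B$ and a run such that $x^k\to x$ and $\{y^k\}$ does not converge.*

**Proof:** We shall take $\rho_{k+1}\ge\eta\rho_k$ for all $k$, which Step 3 always permits. We define $\varepsilon_k$ as the left-hand side of (4), so we must check that it tends to zero.

*Case 1: (F1) fails.* Take $J$ and $z^k$ from Lemma 1, and put $R_k=R_J(z^k)$. Passing to a subsequence, we may assume that $R_{k+1}\le R_k/\eta^2$. Let $\bar y_i=2$ for $i\in J$ and $\bar y_i=0$ otherwise. Set $B=\{\bar y\}$, $\nabla f=-\nabla c(x)\bar y$, and

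$$x^{2k-1}=z^k,\quad\rho_{2k-1}=1/R_k,\qquad x^{2k}=x,\quad\rho_{2k}=\eta/R_k.$$

Then $y^{2k-1}=\bar y+u_J(z^k)/R_k$ and $y^{2k}=\bar y$, and these vectors are at distance one. By (2), $\varepsilon_k\to0$.

*Case 2: (F2) fails.* There are feasible points $z^j\to x$, with $K=E\cup A(z^j)$ fixed, and vectors $\nu^j\in D(x)$ supported in $K$ such that $\nabla c(z^j)\nu^j\ne0$. Identify $\mathbb R^K$ with the vectors supported in $K$. Let $W(z)\subset\mathbb R^K$ be the range of $\nabla c_K(z)^T$, and let $D=D(x)\cap\mathbb R^K$. Then $D$ is the orthogonal complement of $W(x)$ in $\mathbb R^K$.

Since $\nu^j\in D$ is not orthogonal to $W(z^j)$, some $a^j\in W(z^j)$ has a projection $\xi^j=P_D(a^j)$ of norm one. Put $b^j=\xi^j-a^j\in W(x)$, and choose an integer $N_j\ge j\|a^j\|$.

Define increments $\Delta^1,\Delta^2,\dots$ in stages. Stage $j$ consists of $N_j$ copies of the pair $(a^j/N_j,\,b^j/N_j)$, followed by $N_j$ copies of the pair $(-a^j/N_j,\,-b^j/N_j)$. During this stage the partial sums $\sigma^k$ stay within $1/j$ of the segment $[0,\xi^j]$ and visit both of its ends. Thus $\|\sigma^k\|\le2$, $\nabla c(x)\sigma^k\to0$, and $\{\sigma^k\}$ does not converge.

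For $k$ in stage $j$, there are $l\ge j$ and $d\in\mathbb R^n$ with $\|\nabla c_K(z^l)^Td-\Delta^k\|<2^{-k}$. Indeed, take $l=j$ if $\Delta^k=\pm a^j/N_j$, and take $l$ large if $\Delta^k=\pm b^j/N_j$. Put $x^k=z^l+d/\rho_k$, with $\rho_k$ so large that

- $\|x^k-z^l\|\le1/k$,
- $c_i(x^k)<0$ for all $i\notin K$,
- the error $\delta^k=\rho_kc_K(x^k)-\Delta^k$ has norm less than $2^{-k}$.

Let $B=[0,8]^q$, and let $\bar y^1$ have entries $4$ on $K$ and $0$ elsewhere. By induction,

$$y^k=\bar y^{k+1}=\bar y^1+\sigma^k+\delta^1+\dots+\delta^k,$$

since the entries of this vector on $K$ lie in $[1,7]$. So $x^k\to x$ and $\{y^k\}$ does not converge. The choice $\nabla f=-\nabla c(x)(\bar y^1+\sum_k\delta^k)$ gives $\varepsilon_k\to0$. □

**Corollary 3** *Let $\nabla c$ be Dini continuous near $x\in\Omega$. Then $x$ satisfies FLD if and only if $\{y^k\}$ converges for every objective function, every box $B$ and every run with $x^k\to x$.*

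In particular, the error bound, which gives bounded multipliers, does not give convergent ones (Counter-example 3). Neither does RCPLD (Counter-example 2). The next example shows that under RCPLD the failure can occur with exact subproblem solutions, inactive safeguards and any admissible penalty parameters. Its constraints are of the type used to show that MFCQ is not a second order constraint qualification [7].

**Counter-example 4:** Let $a_1,a_2,a_3\in\mathbb R^2$ be unit vectors with sum zero. Then $\sum_ia_ia_i^T=\frac32\mathrm{Id}$ and $\max_ia_i^Tw\ge\|w\|/2$ for all $w$. With $w(x)=(x_1^2-x_2^2,\,2x_1x_2)$, consider

$$\text{Minimize } x_3-\tfrac14(x_1^2+x_2^2),\quad\text{subject to}\quad a_i^Tw(x)-x_3\le0,\quad i=1,2,3.$$

The origin is the unique global minimizer, and it satisfies MFCQ. For $s\in\mathbb R^2$, let $y(s)$ have entries $\frac13+\frac23a_i^Ts$. This is the only vector with $\sum y_i=1$ and $\sum y_ia_i=s$.

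Take $B\supset[0,1]^3$, suppose that $\bar y^k=y(s)$ with $\|s\|=\frac14$, and let $x^k$ be any global minimizer of the subproblem. The variables $W=\rho_kw(x)$ and $T=\rho_kx_3$ range over all of $\mathbb R^2\times\mathbb R$, and

$$\rho_k\mathcal L_{\rho_k}=T-\tfrac14\|W\|+\tfrac12\sum_i\max\{0,\bar y_i^k+a_i^TW-T\}^2 .$$

With $m=\max_ia_i^TW-T$, this is at least $\frac14\|W\|-m+\frac12\max\{0,m\}^2$, so minimizers exist. They have $W\ne0$, because the function is a differentiable one minus $\frac14\|W\|$.

Stationarity gives $y^k=y(s')$ with $s'=W/(4\|W\|)$. All entries of this vector are positive, so $y_i^k-\bar y^k_i=a_i^TW-T$. Summing these equations with weights $1$ and $a_i$ gives $T=0$ and $s=(1-6\|W\|)s'$. Since $\|s\|=\|s'\|$, we get $\|W\|=\frac13$ and $s'=-s$.

Thus, starting from $\bar y^1=y(s)$, the multipliers alternate forever between $y(-s)$ and $y(s)$. The product $\rho_kr_k$ is a positive constant, so Step 3 forces $\rho_k\to\infty$. Hence $\|x^k\|^2=1/(3\rho_k)\to0$.

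Finally, no modulus that violates the Dini condition can be admitted in Corollary 1.

**Counter-example 5:** Let $\omega$ be a modulus with $\int_0^1\omega(t)\,dt/t=\infty$, and let $\varphi(t)=\int_0^{|t|}\omega$. Take $f=0$ and the equality constraints

$$c(x_1,x_2)=(x_1,\ x_2,\ \varphi(x_1)-\varphi(x_2)).$$

The rank is two everywhere, so RCR holds, and $3\omega$ is a modulus for $\nabla c$. Since $\sum_j\omega(\eta^{-2j})=\infty$, there are $t_j\in(0,1]$ such that $t_j\to0$, $t_j\omega(1)\le\frac12$ and $\sum_jt_j^2\omega(\eta^{-2j})=\infty$.

Let $B=[-3,3]^3$ and $\bar y^1=0$, and use any admissible penalty parameters with $1\le\rho_k\le\eta^k$. Put

$$x^{2j-1}=t_jd^j/\rho_{2j-1},\qquad x^{2j}=-t_jd^j/\rho_{2j},\qquad d^j\in\{(1,0),(0,1)\}.$$

In these two iterations $(y_1,y_2)$ takes the values $t_jd^j$ and $0$. In each of them $y_3$ moves by $\rho_k\varphi(t_j/\rho_k)$, upwards if $d^j=(1,0)$ and downwards otherwise. By concavity,

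$$\tfrac12t_j^2\,\omega(\eta^{-2j})\le\rho_k\varphi(t_j/\rho_k)\le t_j\,\omega(1).$$

We may therefore use $(1,0)$ until $y_3>1$, then $(0,1)$ until $y_3<0$, and so on. Then $y_3^k$ oscillates in $[-1,2]$, while $x^k\to0$ and $\nabla c(x^k)y^k\to0$.

## 5 Final Remarks

For constraints with Dini continuous gradients, FLD plays for the convergence of the multipliers the role that the error bound plays in [4] for their boundedness. It is strictly weaker than RCR and independent of RCPLD. Thus RCR and RCPLD, which give the same primal guarantee in [6], give different dual guarantees.

Theorem 4 uses the freedom that the Algorithm allows: the penalty parameter may grow by large factors, and in Case 1 the box is a single point, so that the method is a shifted quadratic penalty method. We do not know the exact condition for convergence when only large boxes are admitted.

Two other questions remain open here. One is to find a rate when the safeguards stay active. The other is how accurately nonlinear lower-level constraints must be satisfied for Theorem 2 to remain valid.
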